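# A Sharp Threshold and a Square-root Law for $\ell_1$ + TV Learning of Varying-coefficient Models with Structural Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares with an $\ell_1$ penalty and a total variation penalty (TESLA) is the standard convex estimator for a sparse regression whose structure changes over time. Kolar, Song and Xing conjectured that it selects models asymptotically like their two-step TDB-Lasso. We determine when TESLA recovers the changing structure from one Gaussian observation per time point. The answer is governed by one deterministic number $\Theta$ attached to the pattern of changes, with a sharp transition at $2\Theta\log p=1$. Suppose that $s$ covariates are active and $d\ll s$ of them change at a time. In the worst case, TESLA then needs exactly $(1+o(1))\sqrt{sd}\,\log p$ observations between changes. It can therefore learn from segments that contain far fewer observations than active covariates. The TDB-Lasso needs segments of order $s\log p$, so the conjecture is false.

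## 1 Introduction

Suppose that one response is recorded at each of $n$ times,
$$Y_i=\mathbf X_i'\beta^*_i+\zeta_i,\qquad i=1,\dots,n, \tag{1}$$
where $\mathbf X_i\sim N(0,I_p)$ and $\zeta_i\sim N(0,\sigma^2)$ are all independent. The vectors $\beta_i^*$ are sparse and piecewise constant in $i$. The task is to find which covariates are active at which times.

Kolar, Song and Xing [10] compared two estimators for this problem. TESLA [1], a relative of the fused Lasso [15], fits the whole trajectory at once. Their TDB-Lasso first segments the time axis and then runs a Lasso in each segment. They analyzed the second method and conjectured [10, Section 6] that the two have similar asymptotic model selection properties.

We give necessary and sufficient conditions for TESLA and use them to settle this question. Let $s$ be the number of active covariates, $d$ the number that change at one time, and $\Delta$ the spacing between changes.

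- **A threshold for each pattern.** Below an explicit threshold, TESLA tracks every coefficient uniformly in time, except in short neighborhoods of that coefficient's own jumps (Theorem 1). Above it, TESLA misses part of the structure even without noise (Theorem 2).
- **A square-root law.** With the best tuning, the worst-case critical spacing is $\sqrt{sd}\,\log p$, with leading constant one (Theorem 3).
- **A separation.** Every method that ends with a separate Lasso on each segment needs $\Delta\gtrsim s\log p$ (Theorem 4).

The closest precedent is Wainwright's threshold $2s\log p$ for the static Lasso [18]. Guarantees for high-dimensional regression with change points fit a Lasso on candidate segments [14, 19] or scan local covariances [4]. When the active coefficients have comparable sizes and few of them change, these guarantees require $\Delta\gtrsim s\log p$. Sparse changes are exploited in [6] when $p<n$, and in [17] with a batch of measurements at every time.

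Total variation recovery from dense Gaussian measurements has a different square-root barrier [3], which disappears when the jumps are well separated [7]. Ours occurs for evenly spaced jumps. It is closer in spirit to the limitations of sums of norms found in [11]. We know of no earlier sharp threshold for TESLA in model (1).

## 2 Preliminaries

We regard a trajectory as an array $\beta\in\mathbb R^{n\times p}$ with rows $\beta_i$, where $n\ge3$. The norm $\|\cdot\|$ is Euclidean, also for arrays, and $\beta_I$ keeps the rows in $I$. Put $(\mathcal X\beta)_i=\mathbf X_i'\beta_i$ and $\nabla\beta_{ik}=\beta_{i+1,k}-\beta_{ik}$.

Write the two TESLA penalties as $\lambda_2=\lambda$ and $\lambda_1=\lambda/w$. The estimator is any
$$\hat\beta\in\arg\min_\beta\ \|Y-\mathcal X\beta\|^2+2\lambda P(\beta),\qquad P(\beta)=\sum_{i,k}|\nabla\beta_{ik}|+\frac1w\sum_{i,k}|\beta_{ik}|. \tag{2}$$
Giving one covariate the value $1$ on a time interval $I$, and $0$ elsewhere, costs
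$$\pi(I)=\mathbb 1\{1\notin I\}+\mathbb 1\{n\notin I\}+|I|/w .$$
If $w\le n$, then $\pi(I)\ge1$ for every $I$.

Covariate $k$ *jumps* at $\tau$ if $\nabla\beta^*_{\tau k}\ne0$, and $\tau$ is then a *jump point*. The jump points divide time into *blocks*. A *stretch* of $k$ is a maximal interval on which $\beta^*_{\cdot k}$ is constant. Let $U$ be the set of covariates that are ever active.

The subdifferential $\partial P(\beta)$ consists of the arrays
$$g=u/w+\nabla^*z,\qquad (\nabla^*z)_{ik}=z_{i-1,k}-z_{ik}, \tag{3}$$
where $u_{ik}\in\mathrm{Sign}(\beta_{ik})$, $z_{ik}\in\mathrm{Sign}(\nabla\beta_{ik})$, $z_{0k}=z_{nk}=0$ and $\mathrm{Sign}(0)=[-1,1]$. The optimality condition for (2) is
$$\hat g:=(y_iX_{ik})_{i,k}\in\partial P(\hat\beta),\qquad y=(Y-\mathcal X\hat\beta)/\lambda . \tag{4}$$
We write $\hat g=\hat u/w+\nabla^*\hat z$.

**Lemma 1** *Let $g\in\partial P(\beta)$.*

*(a) $|\sum_{i\in I}g_{ik}|\le\pi(I)$ for every $k$ and every interval $I$.*

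*(b) If $1\le w\le n$ and $\beta_{ik}\neq0$, then some interval $E\ni i$ has $|E|\le4w$ and $|\sum_{j\in E}g_{jk}|\ge1$.*

*(c) We remain in $\partial P(\beta)$ if we set $g$ to zero on a zero column of $\beta$, or on a zero stretch of length at least $2\lceil w\rceil$. We may take $u=z=0$ on that column, or on that stretch apart from its first and last $\lceil w\rceil$ steps.*

## 3 A one-step procedure for estimating time-varying structures

Let $\kappa$ be a lower bound on the nonzero coefficients and on the jumps, in absolute value. The procedure is:

1. Solve (2).
2. Report $\mathrm{sign}(\hat\beta_{ik})$ if $|\hat\beta_{ik}|>\kappa/2$, and $0$ otherwise.

Some cleaning is to be expected, since the fused Lasso generally fails to recover exact patterns even in denoising [13].

The difficulty of a trajectory will be measured by
$$\Theta_w(\beta^*)=\min_{g\in\partial P(\beta^*)}\ \max_{I}\ \frac{\|g_I\|^2}{\pi(I)^2}, \tag{5}$$
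where $I$ ranges over intervals. This number depends only on $w$ and on the signs of the coefficients and their jumps.

Here is the heuristic behind (5). The penalties bias the estimate by about $\lambda g$, as Lemma 1 of [10] suggests. With a random design, the bias reappears in the residuals as noise of standard deviation $\lambda\|g_i\|$. Over an interval $I$, the best of $p$ irrelevant covariates has inner product about $\lambda\|g_I\|\sqrt{2\log p}$ with this noise. It enters the model when that exceeds $\lambda\pi(I)$.

For the negative results we use a weak notion of success. An array $\hat\beta$ **covers** $\beta^*$ at resolution $\rho\ge1$ if:

- $\hat\beta_{ik}$ has the sign of $\beta^*_{ik}$ whenever $\beta^*_{ik}\ne0$ and $k$ has no jump within distance $\rho$ of $i$;
- within distance $\rho+1$ of every jump of $k$, the sequence $\hat\beta_{\cdot k}$ has an increment of the same sign.

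Covering permits arbitrary false positives.

## 4 Theoretical analysis

All proofs are in the Appendix.

**A1:** At most $s\le n$ covariates are active at any time. At most $d$ covariates jump at any jump point, each by at most $\bar\kappa$. Every block has length at least $\Delta$.

Put $\Delta_*=\min(\Delta,w)$.

### 4.1 Recovering the structure below the threshold

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. Assume A1 and $w\le n$. Let $L\ge\max(\log p,K\log n)$, and suppose that*
$$2L\,\Theta_w(\beta^*)\le1-\varepsilon .$$
*Fix an integer $\rho$ with $Kd\log^2n\le\rho\le\Delta_*/4$, and put*
$$\xi=\frac{\sigma^2w}{\lambda}+\frac\lambda L+\frac{\bar\kappa\, d^2\log^2n}{\Delta_*}.$$
*With probability at least $1-1/n$, the following hold for every $\lambda>0$ and every minimizer of (2).*

*(i) If $k$ has no jump within distance $\rho$ of $i$, then $|\hat\beta_{ik}-\beta^*_{ik}|\le K\xi\,(1+\sqrt{L/\rho})$.*

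*(ii) In every interval of $\rho$ times, more than half of the times satisfy $\|\hat\beta_i-\beta^*_i\|\le K\xi\sqrt{L/\rho}$.*

**Remark:** When the bound in (i) is below $\kappa/2$, the procedure reports the correct sign at all these entries, and $\hat\beta$ covers $\beta^*$. The bounds do not involve the total number of jumps.

### 4.2 Failure above the threshold

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. Assume A1 and $p\ge n^K$. With probability at least $1-1/n$ over the design, simultaneously for all $w\le n$ and $\rho$ satisfying*
$$2\,\Theta_w(\beta^*)\log p\ge1+\varepsilon,\qquad \Delta_*\ge Kd\max(\rho,\log^2n),$$
*no minimizer of (2) covers $\beta^*$ at resolution $\rho$. This holds for every $\lambda>0$ and every response vector $Y$.*

**Remark:** The theorems match. Suppose that $p\ge n^K$, that $\Delta_*\ge\log p$, and that $\Delta_*$ exceeds a large multiple of $(\bar\kappa/\kappa)d^3\log^2n$. Take $\rho=\lfloor\Delta_*/(Kd)\rfloor$. Then covering is possible at small noise if $2\Theta_w\log p\le1-\varepsilon$, and impossible if $2\Theta_w\log p\ge1+\varepsilon$.

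### 4.3 The square-root law

Let $\mathcal M(s,d,\Delta)$ consist of the trajectories that satisfy A1, with $\bar\kappa/\kappa$ bounded by a fixed constant, and that have no jump point in the first or last $2s\log p$ times.

The worst member turns out to be the *flickering trajectory*. In it, $s-d$ covariates equal $\kappa$ throughout. Another $d$ covariates alternate together between $0$ and $\kappa$ every $\Delta$ steps, over the whole range where jumps are allowed.

**A2:** As $n\to\infty$, we have $\log n=o(\log p)$, $s\log p=o(n)$ and $d^3\log^2n=o(s)$.

**Theorem 3** *Assume A2, fix $\gamma>0$, and let $\Delta=\lceil\gamma\sqrt{sd}\,\log p\rceil$.*

*(a) Let $\gamma>1$ and $0<\sigma^2s=o(\kappa^2)$. Take $w=\frac12\min(\gamma,2)\,s\log p$ and $\lambda=\sigma\sqrt{w\log p}$. Uniformly over $\mathcal M(s,d,\Delta)$, with probability tending to one, the procedure reports the correct sign of every $\beta^*_{ik}$ such that $k$ has no jump within distance $\lceil d\log n\log p\rceil$ of $i$.*

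*(b) Let $\gamma<1$ and $\rho=o(\Delta/d)$. With probability tending to one, no choice of $\lambda_1\ge0$, $\lambda_2>0$ and $Y$ gives a minimizer that covers the flickering trajectory at resolution $\rho$.*

The resolution in (a) is itself $o(\Delta/d)$. For the flickering trajectory, correct signs after thresholding at any level imply covering. So (b) excludes every choice of threshold.

The square root comes from a conflict between the two penalties. Persistent covariates contribute $s/w^2$ to $\|g_i\|^2$, and flickering ones contribute $4d/\Delta^2$. The condition $2\Theta_w\log p<1$ allows a total of $4/(w\log p)$. Some $w$ meets this budget exactly when $\Delta>\sqrt{sd}\log p$.

**Remark:** Unequal lifetimes cause this cost. Suppose that each covariate has at most one active stretch, that these all have length $\ell$, and that none lies within $2\ell$ of either end. Take $w=\ell/2$, and let $g=\pm4/\ell$ on the active stretches and $0$ elsewhere. This gives $\Theta_w\le s/\ell$, so lifetimes just above $2s\log p$ meet the threshold condition. With staggered births and deaths, that is about one change per $\log p$ observations.

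### 4.4 Comparison with the two-step procedure

**Theorem 4** *There are absolute constants $c,K>0$ with the following property. Let $\beta^*$ be a flickering trajectory with at least two jump points. Suppose that $2d\le s\le n$, $p\ge n^K$ and $8\rho\le\Delta\le c\,s\log p$. With probability at least $1-1/n$, no partition into intervals and no positive penalties make the blockwise Lasso cover $\beta^*$ at resolution $\rho$.*

The partition may depend on the data, or may even be the true one. Under A2 and the noise condition of Theorem 3(a), TESLA therefore succeeds and the TDB-Lasso fails throughout
$$(1+\varepsilon)\sqrt{sd}\,\log p\ \le\ \Delta\ \le\ c\,s\log p .$$
This disproves the conjecture of [10], whether success means covering or correct thresholded signs away from the jumps.

## 5 Practical considerations

Theorem 3 suggests $w\approx\frac12s\log p$, which gives $\lambda_1\approx\sigma\sqrt{2/s}$ and $\lambda_2\approx\sigma\sqrt{s/2}\,\log p$. These values do not depend on the number of changes. For a particular anticipated pattern, (5) can be computed by a second-order cone program.

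The noise condition in Theorem 3(a) is used for a guarantee at every time. With the same tuning and $\rho=\lfloor\Delta/4\rfloor$, Theorem 1(ii) needs only $\kappa^2\Delta\gg\sigma^2s\log p$. Under that condition, a majority vote in any window of length $\rho$ inside a block returns the signed support of that block.

## 6 Discussion

The TDB-Lasso was designed to remove the bias caused by combining two penalties. That bias does set the limit for TESLA. Fitting the segments separately costs much more, because all the persistent covariates must then be selected again after every change.

Our results assume an isotropic Gaussian design, and the sharp constant requires $\log p\gg\log n$. The lower bounds concern these two estimators and are not minimax bounds. We do not prove a guarantee at every time for constant signal-to-noise ratio. We also do not treat the correlated, time-varying designs that arise in graph estimation.

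## Appendix

The letter $C$ denotes absolute constants. Note that $|U|\le n^2$ under A1.

### A. Auxiliary results

**Proof of Lemma 1.** Part (a) follows by summing (3).

For (b), let $E\ni i$ be the maximal interval on which $\beta_{\cdot k}$ keeps its nonzero sign. The values of $z$ at its ends are forced, so $|\sum_Eg_{jk}|=\pi(E)\ge1$. If $|E|>4w$, use instead a subinterval of length $\lceil3w\rceil$ containing $i$. Its sum is at least $3-2$ in absolute value.

For (c), move $z$ linearly to zero in the first $\lceil w\rceil$ steps, and from zero to its final value in the last $\lceil w\rceil$ steps. Set $u=-w\nabla^*z$. ∎

We will also use the following consequence of A1. Among the stretches that contain a given time and have a jump at one or both ends,
$$\sum_E1/|E|\le Cd\log n/\Delta . \tag{6}$$
Indeed, all have length at least $\Delta$, and at most $Cdm/\Delta$ have length at most $m$.

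Part (a) of the next lemma is a form of Gluskin's estimate for Gaussian polytopes [8].

**Lemma 2** *Fix $\varepsilon\in(0,1)$ and put $t^2=2(1-\varepsilon/4)\log p$. If $p\ge n^K$ with $K=K(\varepsilon)$ large, then with probability at least $1-n^{-2}$ the following hold for all $y\in\mathbb R^n$ and all intervals $I$.*

*(a) $\max_k|\sum_{I}y_iX_{ik}|\ge t\|y_I\|$.*

*(b) Suppose that $\max_k|\sum_Iy_iX_{ik}|\le13x$ for some $x>0$. Suppose also that there are $N$ disjoint sets $I_j\times\{k_j\}$, with $k_j\in U$ and intervals $I_j\subset I$ of length at most $m$, such that $|\sum_{I_j}y_iX_{ik_j}|\ge x$. Then $N\le Cm/\log p$.*

**Proof.** We use the net theorem [2]. For a class of VC dimension $D$, an i.i.d. sample of size at least $Cq^{-1}(D\log(2/q)+\log(2/\delta))$ meets every member of measure at least $q$, with probability at least $1-\delta$.

Apply it to the $p$ columns of the design and the halfspaces $\{x\in\mathbb R^n:v'x\ge t\}$ with $\|v\|=1$. Here $D\le n+1$ and $q\ge p^{-1+\varepsilon/4}/(C\sqrt{\log p})$. This proves (a).

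For (b), let $f$ be a signed sum of the indicators of $N$ such sets. There are at most $(2n^4)^N$ choices. The function $\|\mathcal Xf\|$ of the design has mean at most $\sqrt{Nm}$ and Lipschitz constant at most $\sqrt N$. Gaussian concentration and a union bound give $\|\mathcal Xf\|\le\sqrt{Nm}+CN\sqrt{\log n}$ for all $N$ and $f$. With suitable signs, (a) yields
$$Nx\le\langle y_I,\mathcal Xf\rangle\le(13x/t)\big(\sqrt{Nm}+CN\sqrt{\log n}\big).$$
The last term is absorbed on the left when $K$ is large. ∎

### B. Proof of Theorem 1

The natural dual certificate is $\mathcal Xg$. It is not feasible, because its fluctuations push $z$ out of $[-1,1]$, in particular at the jumps. We switch it off near the jumps and control the remaining fluctuations with adapted weights. An exponential cutoff makes the whole argument local in time.

Fix, in this order, a large absolute constant $A$, a small $\eta=\eta(\varepsilon)$, a large integer $M\ge A/\eta$, and $K$. The constants $C$ depend on none of these. Constants $C_\varepsilon$ may depend on $\varepsilon,A,\eta,M$. Put
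$$r=\lceil Md\log n\rceil,\qquad R=\lceil8r\log n\rceil,\qquad b=MR .$$
Taking $K$ large makes $b/\Delta_*$ and $R/\rho$ as small as needed.

The *zone* of a jump point $\tau$ is $(\tau-R,\tau+R]$. Let $Q$ be the union of the zones. An interval of $x$ times contains at most $2R(x/\Delta+1)$ times of $Q$.

**Step 1: a regular subgradient.** Let $g^*$ attain (5). Take an interval of length at most $w$ and enlarge it by $4w$ on each side to get $I$. By Lemma 1(b), each covariate active in the original interval contributes at least $1/(4w)$ to $\|g^*_I\|^2$, which is at most $C/L$. Hence
$$\text{at most } Cw/L \text{ covariates are active during any interval of length } w. \tag{7}$$
Call $k$ *present* at $i$ if it is active within distance $20w$ of $i$, and *absent* otherwise. At most $Cw/L$ covariates are present at any time.

Apply Lemma 1(c) wherever possible. Then cut every block into *tiles* with lengths in $[b,2b)$. On a tile $T$, replace $u$ by its mean and keep the two end values of $z$. Make $z$ constant along $T\cap Q$ and linear along the interval $T\setminus Q$.

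The result $g=u/w+\nabla^*z$ is still in $\partial P(\beta^*)$. Both $u$ and $\nabla^*z$ vanish at absent entries, and $\nabla^*z$ vanishes on $Q$. Let $\tilde g$ equal $g$ off $Q$ and $0$ on $Q$.

On $T\setminus Q$, the row $\tilde g_i$ is constant. It differs from the tile mean $\bar g$ of $g^*$ by at most $(C/M)(\|\bar g\|+(wL)^{-1/2})$. Averaging does not increase norms, and enlarging $I$ to a union of tiles adds at most $4b/w$ to $\pi(I)$. Therefore
$$\sqrt{2L}\,\|\tilde g_I\|\le(1-\varepsilon/3)\pi(I)\ \text{ for all }I,\qquad \max_i\|\tilde g_i\|^2\le C/(bL). \tag{8}$$

**Step 2: weights.** Let $\nu(i)$ count the times up to $i$ that lie outside $Q$. For $k\in U$ put
$$\ell_{ik}=\min\Big\{w,\ r+\tfrac18\min_{\tau:\ k\text{ jumps at }\tau}|\nu(i)-\nu(\tau)|\Big\}.$$
Let $\Gamma_{ik}=0$ if $i$ lies in the zone of a point where $k$ does not jump, and $\Gamma_{ik}=1/\ell_{ik}$ otherwise. Let $D_k(i,j)$ be the sum of $\Gamma_{tk}$ over $\min(i,j)<t\le\max(i,j)$. Then
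$$D_k(i,j)\ge\frac{|i-j|}{2w}-1,\qquad \frac{\ell_{jk}}{\ell_{ik}}\le e^{D_k(i,j)/4},\qquad \sum_i\Gamma_{ik}e^{-D_k(i,j)/4}\le C. \tag{9}$$
The first bound holds because $\Gamma\ge1/w$ off $Q$. The second holds because $\ell$ changes only off $Q$, by at most $1/8$ per step. The third is a comparison with an integral. At absent entries, $\Gamma_{ik}\le1/w$.

Fix a time $i_0$. Define nonnegative weights $a_i$ and $\psi_{ik}$ by the equations
$$\psi_{ik}^2=\log n\sum_je^{-D_k(i,j)}\big(\|\tilde g_j\|^2+a_j^2\big),\qquad a_i^2=c_i+A^2\!\!\sum_{k\text{ present at }i}\!\!\Gamma_{ik}^2\psi_{ik}^2,$$
where
$$c_i=\eta^2\,\mathbb 1\{i\notin Q\}\Big(\|g_i\|^2+\frac1{wL}+\frac{\mathbb 1\{|i-i_0|\le\rho\}}{\rho L}\Big).$$
We claim that a solution exists and satisfies
$$\|a_I\|\le C\eta\,\pi(I)/\sqrt L,\qquad \psi_{ik}^2\le C\log n/L,\qquad \psi_{\tau k}\le1/n\ \text{ if $k$ jumps at }\tau. \tag{10}$$

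The equations read $a^2=c+\mathcal K(m+a^2)$, where $m_j=\|\tilde g_j\|^2$ and $\mathcal K$ is a nonnegative matrix. Let $\mu_i=e^{-|i-j_0|/(8w)}$ for any $j_0$. Split $e^{-D_k}$ into four equal factors and use (9). This gives
$$\sum_i\mu_i\mathcal K_{ij}\le CA^2\mu_j\log n\sum_{k\in U}\frac1{\ell_{jk}}\max_{i:\ k\text{ present at }i}e^{-|i-j|/(8w)}.$$
Bound $1/\ell_{jk}$ by $1/w$ plus the sum of $(r+|\nu(j)-\nu(\tau)|/8)^{-1}$ over the jumps of $k$. Consecutive jump points differ by at least $\Delta/2$ in $\nu$. With (7), we obtain
$$\sum_i\mu_i\mathcal K_{ij}\le CA^2\mu_j\log n\Big(\frac1L+\frac dr+\frac{d\log n}\Delta\Big)\le\eta^2\mu_j .$$
The Neumann series therefore converges, and $\sum_i\mu_ia_i^2\le C\eta^2/L$ for every $j_0$. Together with (8) and (9), this proves the first two bounds in (10).

For the third, work inside the zone of $\tau$. There $c$ and $\tilde g$ vanish. Only the covariates that jump at $\tau$ have $\Gamma\ne0$, and for them $\Gamma=1/r$. Let $\Psi_i$ be the maximum of $\psi_{ik}^2$ over these covariates, and let $x_i$ be the distance from $i$ to the nearer end of the zone. Since $\psi\le1$ at both ends,
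$$\Psi_i\le2e^{-x_i/r}+\frac{A^2d\log n}{r^2}\sum_{j\text{ in the zone}}e^{-|i-j|/r}\Psi_j .$$
Thus $\Psi=\max_i\Psi_ie^{x_i/(2r)}$ satisfies $\Psi\le2+(CA^2/M)\Psi$, so $\Psi\le4$. As $x_\tau=R-1$, the claim follows.

**Step 3: random events.** For $k\in U$, cut time into intervals $J$, called *cells*, with $\sum_J\Gamma_{ik}\in[\frac12,\frac32]$. Define weighted atoms as follows.

- For $k\in U$ and an interval $I$ inside a cell $J$, the indicator of $I\times\{k\}$ has weight $\min_J\psi_{ik}$.
- For $k\notin U$ and any interval $I$, the indicator of $I\times\{k\}$ has weight $\eta\pi(I)$.

Let $\|f\|_{\rm at}$ be the least weighted sum of absolute coefficients in a representation of $f$ by atoms. Write $f=f^U+f^0$, where $f^U$ keeps the columns in $U$.

On each cell, expand $f_{\cdot k}$ in its increments, starting from a point where $|f_{ik}|$ is smallest. Decompose $f^0$ into the components of its level sets. This gives
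$$\|f^U\|_{\rm at}\le C\sum_{k\in U}\sum_i\psi_{ik}\big(|\nabla f_{ik}|+\Gamma_{ik}|f_{ik}|\big),\qquad \|f^0\|_{\rm at}\le\eta P(f^0). \tag{11}$$

Let $v=\mathcal X\tilde g$ and $\varphi_i=e^{-|i-i_0|/(Mw)}$. With probability at least $1-n^{-2}$, the following hold for all arrays $f$:
$$\sum_ia_i\|f_i\|\le C\sum_ia_i|\mathbf X_i'f_i|+C\|f\|_{\rm at}, \tag{12}$$
$$|\langle v,\mathcal Xf\rangle-\langle\tilde g,f\rangle|\le C\|f^U\|_{\rm at}+(1-\varepsilon/4)P(f^0), \tag{13}$$
$$\sum_i\varphi_i(a_i+|v_i|)^2\le CM/L,\qquad \sum_i\varphi_i\zeta_i^2\le CM\sigma^2w. \tag{14}$$

*Proof of (12).* We adapt the $\ell_1$ embedding argument of [12]. Put
$$F=\sup_{\|f\|_{\rm at}\le1}\sum_ia_i\big(\sqrt{2/\pi}\,\|f_i\|-|\mathbf X_i'f_i|\big).$$
By symmetrization and contraction, $\mathbb EF$ is at most $C$ times the expected maximum, over atoms, of $|\sum_Ia_iX_{ik}|$ divided by the weight.

For $k\in U$ there are at most $n^4$ such Gaussian variables, each of variance at most $C/\log n$. For $k\notin U$ there are at most $pn^2$, each of variance at most $C/L$ by (10). So $\mathbb EF\le C$. The same variance bounds show that $F$ is a $C/\sqrt{\log n}$-Lipschitz function of the design. Gaussian concentration gives (12).

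*Proof of (13).* For an atom with $k\in U$, Bernstein's inequality gives
$$\Big|\sum_I(v_iX_{ik}-\tilde g_{ik})\Big|\le C\sqrt{\log n}\,\|\tilde g_I\|+C\log n\max_I\|\tilde g_i\| .$$
The first term is at most $C$ times the weight. For the second, $\tilde g$ is constant on $T\setminus Q$ and $\Gamma\le1/r$, so $\psi_{ik}^2\ge r\log n\,\|\tilde g_i\|^2/C$. Also $\psi$ varies by a bounded factor on a cell. So the second term is at most $C$ times the weight as well.

Next, Gaussian concentration gives $\|v_I\|\le\|\tilde g_I\|+C\sqrt{\log n}\max_i\|\tilde g_i\|$ for all $I$. The columns outside $U$ are independent of $v$. By (8), for all $k\notin U$ and all $I$,
$$\Big|\sum_Iv_iX_{ik}\Big|\le\|v_I\|\sqrt{2\log p+C\log n}\le(1-\varepsilon/4)\pi(I).$$
Summing over atoms and level sets proves (13).

The first bound in (14) follows from (10) and the bound on $\|v_I\|$. The second is a weighted chi-square bound. A union bound over $i_0$ leaves probability at least $1-1/n$. The rest of the proof is deterministic.

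**Step 4: a local inequality.** Put $h=\hat\beta-\beta^*$ and $f_i=\varphi_ih_i$. Put $\chi_{ik}=\psi_{ik}+R/w$. By (10), $\chi\le1/M$ everywhere, and $\chi_{\tau k}\le2R/w$ at jumps. Define
$$B=\sum_{i,k}\varphi_i\Big(|\nabla\hat\beta_{ik}|-z_{ik}\nabla\hat\beta_{ik}+\frac{|\hat\beta_{ik}|-u_{ik}\hat\beta_{ik}}w\Big),$$
$$S=\sum_ia_i\|f_i\|,\qquad W=\sum_{k\in U}\sum_i\chi_{ik}|\nabla f_{ik}|,\qquad V=\sum_i(a_i+|v_i|)\,|\mathbf X_i'f_i|,$$
$$\Omega=\frac SA+\frac{B+W}M,\qquad G=\frac{M\bar\kappa dR}{\Delta_*}.$$
All the terms in $B$ are nonnegative. We first bound each error term by $\Omega+G$.

At absent entries $u=\beta^*=0$, so their contribution to $w^{-1}\sum|f_{ik}|$ is at most $B$. By (7) and Cauchy–Schwarz, the present entries off $Q$ contribute at most $CS/\eta$.

For $i\in T\cap Q$, bound $|f_{ik}|$ by its mean over $T\setminus Q$ plus the variation of $f_{\cdot k}$ on $T$. This gives
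$$\frac1w\sum_{i\in Q,\,k\in U}|f_{ik}|\le\frac CM\Big(B+\frac S\eta\Big)+CW\le C(\Omega+W). \tag{15}$$
Since $|\nabla f_{ik}-\varphi_i\nabla h_{ik}|\le2|f_{i+1,k}|/(Mw)$, these bounds imply
$$\sum_{i,k}|\nabla f_{ik}-\varphi_i\nabla h_{ik}|\le C\Omega,\qquad P(f^0)\le B+C\Omega . \tag{16}$$
The definition of $a$ also gives
$$\sum_{k\in U}\sum_i\psi_{ik}\Gamma_{ik}|f_{ik}|\le\frac SA+\frac BM\le\Omega,\qquad \|(\nabla^*z)_i\|\le\frac{Ca_i}\eta. \tag{17}$$
The first bound uses Cauchy–Schwarz at present entries and $\Gamma\le1/w$ at absent ones.

To bound $W$ we sum by parts, as in the weighted compatibility arguments of [5, 9]:
$$W=\sum_{k\in U}\sum_i\chi_{ik}\big(|\nabla f_{ik}|-z_{ik}\nabla f_{ik}\big)+\langle\nabla^*(\chi z),f^U\rangle .$$
We have $|\nabla^*(\chi z)|\le\Gamma\psi+|\nabla^*z|/M$ entrywise. By (17), the last term is at most $C\Omega$. For the first term, use (16) and
$$|\nabla h|-z\nabla h\le|\nabla\hat\beta|-z\nabla\hat\beta+2|\nabla\beta^*| .$$
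The true jumps contribute at most $C\bar\kappa(R/w)\,d(1+Mw/\Delta)\le CG$. Hence $W\le C(\Omega+G)$, and (11) gives $\|f^U\|_{\rm at}\le C(\Omega+G)$.

Now (12) yields $S\le C(V+\Omega+G+\eta B)$. Insert the bounds on $S$ and $W$ into the definition of $\Omega$, and take $A$ large. We obtain
$$\Omega+S+W\le C(V+G+\eta B). \tag{18}$$

Finally we use optimality. Entrywise,
$$(\hat u-u)h\ge|\hat\beta|-u\hat\beta,\qquad (\hat z-z)\nabla h\ge|\nabla\hat\beta|-z\nabla\hat\beta .$$
With (16), this gives $\langle\hat g-g,f\rangle\ge B-C\Omega$. On $Q$ we have $g=u/w$, so (15) bounds $|\langle g-\tilde g,f\rangle|$. Applying (13), (16) and (18), with $\eta$ small,
$$\langle\hat g,f\rangle\ge\frac\varepsilon4B-V-C(\Omega+G)\ge\frac\varepsilon8B-C(V+G).$$

Let $\Pi=\sum_i\varphi_i(\mathbf X_i'h_i)^2$. By (4) and (14),
$$\lambda\langle\hat g,f\rangle\le C\sigma\sqrt{Mw\Pi}-\Pi,\qquad V\le C\sqrt{M\Pi/L}.$$
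Young's inequality now gives
$$\frac\Pi{2\lambda}+\frac\varepsilon8B\le CM\Big(\frac{\sigma^2w}\lambda+\frac\lambda L\Big)+CG .$$
Since $V\le C\sqrt M(\Pi/\lambda+\lambda/L)$, we conclude from (18) that
$$B+S\le C_\varepsilon\xi. \tag{19}$$

**Step 5: conclusion.** By (19) and the last term of $c_i$,
$$\sum_{i\notin Q,\ |i-i_0|\le\rho}\|h_i\|\le C_\varepsilon\xi\sqrt{\rho L}.$$
At most a quarter of any interval of $\rho$ times lies in $Q$. Since $i_0$ is arbitrary, Markov's inequality proves (ii).

For (i), suppose that $k$ has no jump within $\rho$ of $i_0$. By (ii), choose $i_-\in[i_0-\rho,i_0)$ and $i_+\in(i_0,i_0+\rho]$ with $\|h_{i_\pm}\|\le C_\varepsilon\xi\sqrt{L/\rho}$. Between them $\nabla h_{\cdot k}=\nabla\hat\beta_{\cdot k}$. Summation by parts and (17) give
$$\sum_{i_-\le i<i_+}|\nabla h_{ik}|\le CB+\sum_{i_-\le i<i_+}z_{ik}\nabla h_{ik}\le CB+|h_{i_-,k}|+|h_{i_+,k}|+CS/\eta .$$
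This bounds $|h_{i_0k}|$ as claimed.

At most one of the two intervals can leave $[1,n]$. In that case use $1$ or $n$ as the endpoint on that side. Its boundary term is not needed, because $z_0=z_n=0$. ∎

### C. Proof of Theorem 2

Put $L=\log p$ and work on the event of Lemma 2. Suppose that $\hat\beta$ covers $\beta^*$. From the residual $y$ in (4) we construct a subgradient at $\beta^*$ that contradicts the lower bound on $\Theta_w$.

Lemmas 1(a) and 2(a) give
$$\|y_I\|\le\pi(I)/t\quad\text{for every interval }I. \tag{20}$$

If $k$ is active at time $i$, covering makes $\hat\beta_{\cdot k}$ nonzero within distance $w$ of $i$. Apply Lemma 1(b) to $\hat\beta$, and then Lemma 2(b) with $x=1$ on an interval of length at most $11w$. This shows that $\beta^*$ satisfies (7). We may therefore restrict attention to values of $w$ for which this deterministic bound holds.

**A projection.** Fix a small $\delta=\delta(\varepsilon)$, and put $r_0=\lceil\delta\lceil w\rceil\rceil$ and $m_0=\min(\Delta,r_0)$. For $k\in U$, keep the active stretches and the zero stretches shorter than $2\lceil w\rceil$.

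A kept stretch shorter than $r_0$ forms one cell. Cut the others into cells with lengths in $[r_0,2r_0)$. All cells have length at least $m_0\ge\delta\Delta_*$, and at most $Cw/L$ cells contain any given time. Let $\mathcal L$ be the span of their indicators.

Let $x_i$ be the vector indexed by cells whose entry for the cell $J$ of covariate $k$ is $\mathbb 1\{i\in J\}X_{ik}/\sqrt{|J|}$. These vectors are independent, and $\sum_i\mathbb Ex_ix_i'$ is the identity. By (6), (7) and Gaussian concentration, with probability at least $1-n^{-5}$,
$$\max_i\|x_i\|^2\le\mu:=C\Big(\frac1{\delta L}+\frac{d\log n}{\delta\Delta_*}\Big)\le\frac C{\delta K\log n}.$$

We use the matrix Chernoff bound [16]. Consider independent positive semidefinite $D\times D$ matrices of norm at most $\mu$, whose expected sum is at most the identity. Their sum has norm above $1+\delta$ with probability at most $De^{-\delta^2/(3\mu)}$.

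Apply this to $x_ix_i'\mathbb 1\{\|x_i\|^2\le\mu\}$, with $D\le n^3$. It gives
$$\|\mathcal Xf\|\le(1+\delta)\|f\|\quad\text{for all }f\in\mathcal L. \tag{21}$$
The cells depend on $w$ only through $\lceil w\rceil$, so a union bound makes (21) simultaneous in $w$. We may also assume that $\sum_IX_{ik}^2\le C(|I|+\log n)$ for all $I$ and all $k\in U$. All these events hold together with probability at least $1-1/n$.

Let $\bar g$ be the orthogonal projection of $\hat g$ onto $\mathcal L$. Let $I^+$ be $I$ enlarged by $3r_0$ on each side, so that $\pi(I^+)\le(1+C\delta)\pi(I)$. Applying (21) to the cells that meet $I$ gives
$$\|\bar g_I\|\le(1+\delta)\|y_{I^+}\|. \tag{22}$$

**A subgradient at $\beta^*$.** On every cell, let $z$ be linear between its end values. These are taken from $\hat z$, except at a true jump of that covariate, where we use the sign of the jump. Let $u$ be the sign of $\beta^*$ on active cells and the mean of $\hat u$ on the other cells. Elsewhere use the construction of Lemma 1(c). This defines $g\in\partial P(\beta^*)$, which vanishes outside the cells.

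Suppose that $k$ jumps at $\tau$, and let $N_\tau=[\tau-\rho-1,\tau+\rho+1]$. By covering, $\hat z_{\cdot k}$ equals the sign of the jump somewhere in $N_\tau$. Summing (4) from that point to $\tau$ gives
$$|z_{\tau k}-\hat z_{\tau k}|\le C\sqrt{\rho+\log n}\,\|y_{N_\tau}\|+C\rho/w .$$
Covering also shows that $u$ differs from the cell mean of $\hat u$ by at most $C\rho/m_0$.

The sets $N_\tau$ are disjoint, and each serves at most $d$ covariates. Consequently
$$\|(g-\bar g)_I\|^2\le\frac{Cd(\rho+\log n)}{m_0}\|y_{I^+}\|^2+\frac{C\rho^2}{m_0^2}\cdot\frac{|I|}{wL}\le\frac{\delta^2\pi(I)^2}L$$
for $K$ large. With (20) and (22), this gives $\|g_I\|\le(1+C\delta)\pi(I)/t$ for all $I$. Hence
$$2L\Theta_w\le\frac{(1+C\delta)^2}{1-\varepsilon/4}<1+\varepsilon$$
for $\delta$ small, a contradiction. ∎

### D. Proof of Theorem 3

Put $L=\log p$.

**(a)** The class shrinks as $\Delta$ grows, so we may assume $\gamma\le2$. Then $w=\gamma sL/2$ and $\Delta=o(w)$.

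Choose $u=\mathrm{sign}(\beta^*)$, with value $0$ at inactive entries. Let $z$ be linear on each stretch between its forced end values. Then $|\nabla^*z|\le2/|E|$ on a stretch $E$.

In $\|g_I\|^2$, the terms $u^2/w^2$ contribute at most $s|I|/w^2$. A stretch $E$ adds at most $4|E\cap I|(|E|^{-2}+(w|E|)^{-1})$, and adds nothing if it has no jump at either end. The stretches are of two kinds.

- Each stretch that starts at a jump point in $I$ adds at most $(4+o(1))/\Delta$.
- By (6), the stretches that contain the first time of $I$ add at most $C\pi(I)d\log n/\Delta=o(\pi(I)/L)$ in total.

Write $x=|I|/w$. The interval $I$ contains at most $x'w/\Delta+1$ jump points, where $x'=x$ in general and $x'=(x-2)_+$ if $I$ contains $1$ or $n$. Therefore
$$2L\|g_I\|^2\le\frac4\gamma(x+x')+o(\pi(I)^2).$$

We have $4(x+x')\le\pi(I)^2$ in each case:

- If $I$ contains neither end, then $8x\le(2+x)^2$.
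- If $I$ contains one end, then $4x+4(x-2)_+\le(1+x)^2$.
- If $I$ contains both ends, then $8x\le x^2$, because $n/w\to\infty$.

So $2L\Theta_w\le1/\gamma+o(1)$. Apply Theorem 1 with $\rho=\lceil dL\log n\rceil$, which is admissible by A2 and is at least $L$. Its error level is
$$\xi=2\sigma\sqrt{w/L}+\bar\kappa d^2\log^2n/\Delta=o(\kappa).$$

**(b)** Suppose that a minimizer covers the flickering trajectory. We first show that $w\asymp sL$. In this argument $\lambda_1=0$ corresponds to $w=\infty$.

Suppose that $w\ge C_1sL$. Take an interval $I$ of length $\lfloor C_1sL\rfloor$ in the flickering range, so that $\pi(I)\le3$. Near the two ends of each active phase, $\hat z_{\cdot k}$ takes the values $1$ and $-1$. This gives at least $d|I|/(3\Delta)$ disjoint sets of length at most $2\Delta$, on each of which $\hat g$ sums to at least $1$. Lemma 2(b) gives $|I|\le C\Delta^2/(dL)\le CsL$. This is false for large $C_1$.

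Suppose next that $w\le c_1sL$. Take an interval of length $m=\lceil3w\rceil$. For each of the $s-d$ constant covariates, $\hat u=1$ there, so $\hat g$ sums to at least $x=m/w-2$. Every column sums to at most $m/w+2\le5x$ in absolute value. Lemma 2(b) gives $s-d\le C(w+1)/L$. This is false for small $c_1$.

In the remaining range, let $g\in\partial P(\beta^*)$. Each constant covariate has $\sum_ig_{ik}=n/w$. Each phase of a flickering covariate has a sum of absolute value at least $2-\Delta/w$. By Cauchy–Schwarz,
$$\|g\|^2\ge(1-o(1))\,n\Big(\frac s{w^2}+\frac{4d}{\Delta^2}\Big)\ge(4-o(1))\frac{n\sqrt{sd}}{w\Delta}.$$

Now cut time into $(1+o(1))n/(2w)$ intervals of length at most $2w$. Each has $\pi(I)\le4$, so the minimizer in (5) satisfies $\|g\|^2\le(8+o(1))n\Theta_w/w$. Hence $2L\Theta_w\ge1/\gamma-o(1)$, uniformly in this range of $w$. Theorem 2 excludes covering. ∎

### E. Proof of Theorem 4

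Covering forces a boundary of the estimated partition within $\rho+1$ of each of two consecutive jump points. So some estimated block $I$ has length at most $2\Delta$.

Covering also requires all $s-d$ constant covariates to be selected on $I$. Let $y$ be the Lasso residual on this block and $\lambda_1$ its penalty. The optimality conditions give $|\sum_Iy_iX_{ik}|\le\lambda_1$ for every $k$, with equality for these covariates.

Lemma 2(b) then gives $s/2\le C\Delta/\log p$. This is false when $c$ is small. ∎
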